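# Fluctuations of Hadamard Well-Posed Generalized Mixed Variational Inequalities: The UMD Property and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized mixed variational inequalities whose set-valued operator is uniformly monotone of order $q\ge2$ and bounded on the unit ball. No continuity is assumed. We count the jumps of size at least $\delta$ made by the solutions when the constraint sets decrease inside the unit ball and the uniformly bounded functionals increase. In a UMD space there are at most $\exp(O(\delta^{1-q}))$ such jumps. In dimension $d$ their number is polynomial in $1/\delta$, with exponent $O(q\sqrt d\log 2d)$. For a $q$-uniformly convex space $X$ and a sufficiently small monotonicity constant, we prove three converse results. The order $\delta^{1-q}$ cannot be lowered if $X$ is infinite-dimensional. It is valid in $\ell_q(X)$ only if $X$ is UMD. In dimension $d$, the exponent is at least of order $d^{1/3}$.

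## 1. Introduction

Well-posedness in the sense of Tykhonov [1] concerns approximate solutions of a fixed problem. Well-posedness in the sense of Hadamard concerns exact solutions of nearby problems; see [2].

Li and Xia [3] compared the two points of view for mixed variational inequalities. In 2021, Ceng et al. [4] extended the comparison to set-valued operators in reflexive Banach spaces. In their definition, the operator is fixed up to an additive tolerance, the functional is perturbed uniformly, and the constraint set is approximated from outside. Their conclusions are qualitative: the solutions $x_n$ of the perturbed problems converge.

A standard quantitative form of convergence is a bound on the number of fluctuations; see [5, 6]. We ask how many indices can satisfy $\|x_{n+1}-x_n\|\ge\delta$ when the approximations are nested. For the gradient of a uniformly convex function of order $q$, the optimal values telescope and give $O(\delta^{-q})$. Without a potential, the closest results known to us concern nested Galerkin subspaces of a Hilbert space. Feischl [7] bounded the sum of $N$ squared increments by $O(N^{1-\sigma})$, with $\sigma>0$, for stable linear problems. Gantumur [8] gave explicit exponents and examples with increments that are not square summable. Feischl and Niederkofler [9] treated strongly monotone nonlinear operators. All these results assume Lipschitz continuity.

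In this paper, we study the question for set-valued operators in Banach spaces. Let $\mathcal N_X(\delta)$ be the largest number of jumps for normalized data that are uniformly monotone of order $q$ (Definition 1). We prove the following.

1. If $X$ is UMD, then $\log\mathcal N_X(\delta)\le O(\delta^{1-q})$ (Theorem 1).
2. This order cannot be lowered if $\dim X=\infty$, and it holds in $\ell_q(X)$ if and only if $X$ is UMD (Theorem 2 and Corollary 1).
3. If $\dim X=d$, the growth exponent of $\mathcal N_X$ lies between constant multiples of $d^{1/3}$ and $q\sqrt d\log 2d$ (Theorems 3 and 4).

The lower bounds, and hence the characterization, assume that $X$ is $q$-uniformly convex and that the monotonicity constant is at most half that of the duality mapping. The upper bounds need no convexity of the sets or functionals.

Several ideas are borrowed. Triangular systems of vectors and functionals go back to James [10]. Testing them against the Hilbert matrix is classical; see [11, 12]. The Hilbert space case of Lemma 4 is essentially the margin estimate of Forster et al. [13]. The starting matrix in Theorem 4 is the low-rank approximation of the greater-than matrix from Alon et al. [14]. The search for a large submatrix at a cost of about the square root of the rank is inspired by Lovett [15]. Paying entropy to reduce a covariance is in the spirit of Eldan [16].

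## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real reflexive Banach space with closed unit ball $B_X$. We fix $q\ge2$ and $\mu>0$, and put $q'=q/(q-1)$. For $F:X\to2^{X^*}$ with nonempty values, $\phi:X\to\mathbb R$ and a nonempty closed set $K\subset X$, consider

$$\mathrm{GMVI}(F,\phi,K):\quad\text{find }x\in K,\ u\in F(x)\text{ with }\langle u,x-y\rangle+\phi(x)-\phi(y)\le0\quad\forall y\in K.$$

The set of such $x$ is denoted by $S(F,\phi,K)$, and we call $u$ a multiplier of $x$. We assume that

$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^q\qquad\forall x,y\in X,\ u\in F(x),\ v\in F(y).\tag{1}$$

We write $\mathcal H$ for the Hausdorff distance.

**Lemma 1.** *Let (1) hold, let $\phi$ be $\ell$-Lipschitz, and let $x^*\in S(F,\phi,K)$ have multiplier $u^*$. Suppose that $K\subset K'$, $x\in K'$, $u\in F(x)$, and $\langle u,x-y\rangle+\phi'(x)-\phi'(y)\le\epsilon$ for all $y\in K$. Then*

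$$\mu\|x-x^*\|^q\le\epsilon+2\sup|\phi'-\phi|+(\|u^*\|+\ell)\,\mathcal H(K',K).$$

*Proof.* The choice $y=x^*$ gives $\langle u,x-x^*\rangle+\phi(x)-\phi(x^*)\le\epsilon+2\sup|\phi'-\phi|$. For every $y\in K$, we also have $\langle u^*,x^*-x\rangle+\phi(x^*)-\phi(x)\le(\|u^*\|+\ell)\|x-y\|$. Add the two inequalities, use (1), and take the infimum over $y$. □

Thus every solvable problem of this kind is Hadamard well-posed in the sense of [4, Definition 1].

*Definition 1.* A sequence $\{x_n\}$ is *admissible* if $x_n\in S(F,\phi_n,K_n)$ for all $n$, where

(i) $F$ satisfies (1) and $F(B_X)\subset B_{X^*}$;

(ii) $K_{n+1}\subset K_n\subset B_X$;

(iii) $\phi_n\le\phi_{n+1}$, and $|\phi_n|\le1$ on $K_n$.

We denote by $\mathcal N_X(\delta)$ the supremum of $\#\{n:\|x_{n+1}-x_n\|\ge\delta\}$ over all admissible sequences.

The data can be held constant after any given index. So $\mathcal N_X$ does not change if we also require $(F,\phi_n,K_n)$ to converge in the metric of [4].

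*Remark 1.* Without nesting, one could alternate between two problems arbitrarily often. Some hypothesis such as (1) is needed even for well-posedness. In $\ell_2$, take $F(x)=(x_i/i)_i$, $\phi=0$ and $K=B_{\ell_2}$. The only solution is $0$, but the $n$th unit vector solves the problem with tolerance $2/n$. This standard example also shows that [4, Theorem 4] needs an additional hypothesis in infinite dimensions. We do not use that theorem.

*Definition 2.* Let $J$ be the subdifferential of $\|\cdot\|^q/q$, so that $\|v\|=\|x\|^{q-1}$ for $v\in J(x)$. The space $X$ is *$q$-uniformly convex with constant $c>0$* if $J$ satisfies (1) with $c$ in place of $\mu$.

Such a constant exists exactly when the modulus of convexity has power type $q$ [17]. The space $\ell_q(X)$ inherits the constant $c$, because its mapping $J$ acts coordinatewise.

*Definition 3.* For compactly supported step functions $f:\mathbb R\to X$ and $g:\mathbb R\to X^*$, put

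$$\Phi(r)=\int_{\mathbb R}\langle g(s),f(s+r)\rangle\,ds,\qquad \mathcal I(f,g)=\int_0^\infty\frac{\Phi(r)-\Phi(-r)}r\,dr.$$

Let $\hbar_q(X)$ be the supremum of $\mathcal I(f,g)$ over $\|f\|_{L^q}\le1$ and $\|g\|_{L^{q'}}\le1$.

The function $\Phi$ is Lipschitz and compactly supported, so the integral converges absolutely. The number $\hbar_q(X)$ is $\pi$ times the norm of the Hilbert transform on $L^q(\mathbb R;X)$. In particular, $\hbar_2=\pi$ for Hilbert spaces. By the theorems of Burkholder and Bourgain, $\hbar_q(X)<\infty$ if and only if $X$ is UMD, that is, has unconditional martingale differences [18, Theorem 5.1.1]. Fubini's theorem gives $\hbar_q(\ell_q(X))=\hbar_q(X)$.

Taking $f$ and $g$ constant on unit intervals, we obtain, for finite families $a_j\in X$ and $b_k\in X^*$,

$$\sum_{k,j}\kappa(j-k)\langle b_k,a_j\rangle\le\hbar_q(X)\Big(\sum_j\|a_j\|^q\Big)^{1/q}\Big(\sum_k\|b_k\|^{q'}\Big)^{1/q'}.\tag{2}$$

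Here $\kappa$ is odd and $\kappa(m)=\int_{-1}^1\frac{1-|r|}{m+r}\,dr$ for $m\ge1$. Jensen's inequality and the bound $1/m$ on the integrand give

$$1/m\le\kappa(m)\le2/m\qquad(m\ge1).\tag{3}$$

**Lemma 2.** *Let $\{x_n\}$ be admissible with multipliers $u_n$. Put $h_n=\phi_n(x_n)$ and*

$$W(k,j)=\langle u_k+u_j,x_j-x_k\rangle+2(h_j-h_k).$$

(i) *If $k\le j$, then $W(k,j)\ge\mu\|x_j-x_k\|^q$.*

(ii) *Let $A=\{n:\|x_{n+1}-x_n\|\ge\delta\}$, and let $Z=X\times X^*\times\mathbb R^2$ carry the maximum norm. There are $a_s\in Z$ and $b_s\in Z^*$, $s\in A$, bounded in norm by an absolute constant, such that the matrix $\langle b_s,a_t\rangle$ is skew-symmetric and $\langle b_s,a_t\rangle\ge\mu(\delta/2)^q$ for $s<t$.*

*Proof.* For $k\le j$, we have $x_j\in K_k$ and $\phi_k(x_j)\le h_j$. Hence $\langle u_k,x_j-x_k\rangle+h_j-h_k\ge0$. Adding twice this inequality to (1) proves (i).

Put $g_k=\langle u_k,x_k\rangle+2h_k$, $\alpha_k=(x_k,u_k,g_k,1)$ and $\beta_k=(u_k,-x_k,1,-g_k)$. Then $W(k,j)=\langle\beta_k,\alpha_j\rangle$. Let $a_s=\alpha_s+\alpha_{s+1}$ and $b_s=\beta_s+\beta_{s+1}$. The matrix $\langle b_s,a_t\rangle$ is skew-symmetric because $W$ is. For $s<t$, its entry is a sum of four nonnegative values of $W$, including $W(s,t)$ and $W(s,t+1)$. One of $x_t,x_{t+1}$ is at distance at least $\delta/2$ from $x_s$. So (ii) follows from (i). □

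*Definition 4.* A *skew system* of length $N$ and margin $\theta$ in $X$ consists of $a_1,\dots,a_N\in B_X$ and $b_1,\dots,b_N\in B_{X^*}$ such that $\langle b_k,a_j\rangle$ is skew-symmetric and is at least $\theta$ for $k<j$. We denote by $\theta_N(X)$ the supremum of the possible margins.

The next lemma turns skew systems into variational inequalities. It uses the following case of the Debrunner–Flor theorem [19]. If $C\subset X^*$ is nonempty, convex and weak\* compact, and $G\subset X\times C$ is monotone, then every $x\in X$ admits $w\in C$ such that $G\cup\{(x,w)\}$ is monotone.

**Lemma 3.** *Let $X$ be $q$-uniformly convex with constant $c$, let $\mu\le c/2$, and let $0<\delta\le1/2$. Suppose that $X$ has a skew system of length $N$ and margin*

$$\theta\ge2^{q+3}(\mu/c)\,\delta^{q-1},$$

*and that all its functionals vanish at some unit vector $e$. Then $\mathcal N_X(\delta)\ge N-1$.*

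*Proof.* Put $x_k=\delta\big(a_k/2+(-1)^ke\big)$. Then $\|x_k\|\le2\delta\le1$ and $\|x_{k+1}-x_k\|\ge\delta$. Skew symmetry gives $\langle b_j-b_k,x_j-x_k\rangle=0$, so the pairs $(x_k,b_k/2)$ form a monotone set. By the Debrunner–Flor theorem and Zorn's lemma, this set extends to a monotone mapping $G$ on $X$ with nonempty values in $\frac12B_{X^*}$.

The mapping $F=(\mu/c)J+G$ satisfies Definition 1(i). Choose $u_k\in(\mu/c)J(x_k)+b_k/2$. For $k<j$,

$$\langle u_k,x_j-x_k\rangle\ge\frac{\delta\theta}4-\frac\mu c(2\delta)^{q-1}\cdot4\delta\ge0.\tag{4}$$

Set $\phi_n=0$ and

$$K_n=\{x\in B_X:\langle u_k,x-x_k\rangle\ge0\text{ for all }k\le n\},\qquad 1\le n\le N.$$

By (4), $x_n\in K_n$. The constraint with $k=n$ shows that $x_n\in S(F,0,K_n)$. Holding everything constant for $n\ge N$ gives an admissible sequence. □

All our lower bounds therefore use $\phi_n=0$ and convex sets. By Lemma 1, each problem constructed in this way is Hadamard well-posed.

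## 3. Fluctuation Bounds and a Characterization of UMD Spaces

In this section, we compare the growth of $\log\mathcal N_X(\delta)$ with the norm of the Hilbert transform.

**Theorem 1.** *If $X$ is a UMD space, then*

$$\limsup_{\delta\to0}\ \delta^{q-1}\log\mathcal N_X(\delta)\le2^{q+7}\,\frac{\hbar_q(X)}\mu.$$

*Proof.* Write $\hbar=\hbar_q(X)$, and let $\delta$ be small. Take finitely many jumps of size at least $\delta$ in an admissible sequence, and keep only their endpoints. This gives terms $x_0,\dots,x_N$, where the number of chosen jumps lies between $N/2$ and $N$. It suffices to bound $N$.

Extend $(x_k,u_k,h_k)$ to $k\in\mathbb Z$ by repeating the first and last triples. Lemma 2(i) remains valid. Define

$$V(m)=\frac1N\sum_{k\in\mathbb Z}\|x_{k+m}-x_k\|^q,\qquad A_l=2^{-l}\sum_{0\le m<2^l}V(m),\qquad S_l=\sum_{i=1}^lA_i.$$

We have $V(1)\ge\delta^q/2$, and Minkowski's inequality gives $V(1)^{1/q}\le V(m)^{1/q}+V(m+1)^{1/q}$. Hence $V(m)+V(m+1)\ge(\delta/2)^q$. Also $V(m)\le2^{q+1}$ for $m\le N$. With $\eta=\frac12(\delta/2)^q$, it follows that

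$$\eta\le A_l\le4^q\qquad(2\le2^l\le N).\tag{5}$$

We claim that

$$\mu S_{l-1}\le16\hbar A_l^{1/q}+16\cdot2^l/N\qquad(4\le2^l\le N).\tag{6}$$

Put $R=2^l$ and consider a window $I=\{i,\dots,i+R-1\}$. For $j\in I$, let $y_j=x_j-x_i$ and $e_j=\langle u_j,y_j\rangle$. Then

$$W(k,j)=\langle u_k,y_j\rangle-\langle u_j,y_k\rangle+e_j-e_k+2(h_j-h_k).$$

Since $\kappa$ is odd, summation over $k,j\in I$ gives

$$\sum_{k<j}\kappa(j-k)W(k,j)=\sum_{k,j}\kappa(j-k)\big(\langle u_k,y_j\rangle+e_j\big)+2\sum_{k<j}\kappa(j-k)(h_j-h_k).\tag{7}$$

Inequality (2) also applies to scalars, and $|e_j|\le\|y_j\|$. So the first sum on the right is at most $2\hbar R^{1/q'}(\sum_{j\in I}\|y_j\|^q)^{1/q}$.

Now sum (7) over $i\in\mathbb Z$. At most $2N$ windows contribute. By Hölder's inequality, the first sums total at most $4\hbar NRA_l^{1/q}$. A pair with $j-k=m<R$ lies in $R-m$ windows. By (3), the terms involving $h$ therefore total

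$$2\sum_{m=1}^{R-1}\kappa(m)(R-m)\,m\,(h_N-h_0)\le4R^2.$$

Bounding the left side from below by Lemma 2(i) and (3), we obtain

$$\mu\sum_{m=1}^{R-1}\Big(1-\frac mR\Big)\frac{V(m)}m\le4\hbar A_l^{1/q}+\frac{4R}N.$$

Since $S_{l-1}\le2\sum_{1\le m<R/2}V(m)/m$, this proves (6).

Let $L$ be the largest integer with $2^L\le\mu\eta N/32$. Then $2^L\le N$, as $\delta$ is small. Put $\Lambda=32\hbar/\mu$. For $2\le l\le L$, the last term of (6) is at most $\mu\eta/2\le\mu S_{l-1}/2$. Thus (5) and (6) give

$$l\eta\le S_l\le4\Lambda,\qquad S_{l+1}-S_l\ge(S_l/\Lambda)^q\qquad(1\le l<L).$$

Put $s=\Lambda\eta^{1/q}$ and $T=s/\eta$. At most $T$ of these indices satisfy $S_l<s$. If $2^is\le S_l<2^{i+1}s$ with $i\ge0$, then $S_{l+1}-S_l\ge2^{iq}\eta$. So this range contains at most $1+2^{i(1-q)}T$ indices. Only $i\le\log_2(4\eta^{-1/q})$ can occur. Consequently,

$$L\le3T+O(\log(1/\delta)),\qquad T\le2^q\Lambda\,\delta^{1-q}.$$

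Finally, $N<2^{L+6}/(\mu\eta)$ and $96\log2<2^7$. The assertion follows. □

For the converse, we show that a large Hilbert transform forces skew systems with large margin.

**Lemma 4.** *For every $X$,*

$$\liminf_{N\to\infty}\ \theta_N(\ell_q(X))\log N\ge\tfrac12\hbar_q(X),$$

*where the right side may be infinite.*

*Proof.* Put $Y=\ell_q(X)$ and $\theta=\theta_N(Y)$. Extend each vector $z=(z(1),\dots,z(N-1))$ to an odd function on $\{1-N,\dots,N-1\}$. Let $\mathcal K\subset\mathbb R^{N-1}$ be the set of $z$ for which there are $a_j\in B_Y$ and $b_k\in B_{Y^*}$ with

$$\langle b_k,a_j\rangle=z(j-k)\qquad(1\le k,j\le N).$$

The set $\mathcal K$ is convex. Indeed, $Y\oplus_qY$ is isometric to $Y$, and two representations can be combined as

$$\big(t^{1/q}a_j,(1-t)^{1/q}a_j'\big),\qquad\big(t^{1/q'}b_k,(1-t)^{1/q'}b_k'\big).\tag{8}$$

No element of $\mathcal K$ has all coordinates greater than $\theta$. By separation, there are $w_m\ge0$ with $\sum w_m=1$ such that

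$$\sum_{m=1}^{N-1}w_mz(m)\le\theta\qquad\forall z\in\mathcal K.\tag{9}$$

Take $f,g,\Phi$ as in Definition 3, with $f$ and $g$ of norm at most one. Put $\Psi(r)=(\Phi(r)-\Phi(-r))/2$. For $r>0$, combine the families

$$a_j=f(\cdot+jr),\quad b_k=g(\cdot+kr)\qquad\text{and}\qquad a_j'=f(\cdot-jr),\quad b_k'=-g(\cdot-kr)$$

by (8) with $t=1/2$. The resulting pairing is $\Psi((j-k)r)$. These finitely many step functions are constant on the cells of one finite partition. They can therefore be identified with elements of $Y$ and $Y^*$, preserving norms and pairings. So (9) gives $\sum_mw_m\Psi(mr)\le\theta$ for every $r>0$.

For $0<\epsilon<1$, integrate this against $dr/r$ over $[\epsilon/N,1/\epsilon]$:

$$\sum_mw_m\int_{m\epsilon/N}^{m/\epsilon}\Psi(r)\frac{dr}r\le\theta\log(N/\epsilon^2).$$

Each interval of integration contains $[\epsilon,1/\epsilon]$. Hence the left side is at least

$$\tfrac12\mathcal I(f,g)-\int_{(0,\infty)\setminus[\epsilon,1/\epsilon]}|\Psi(r)|\frac{dr}r,$$

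which does not depend on $N$. Let $N\to\infty$, then let $\epsilon\to0$, and take the supremum over $f$ and $g$. □

**Theorem 2.** *Let $X$ be $q$-uniformly convex with constant $c$, and let $\mu\le c/2$. Then*

$$\liminf_{\delta\to0}\ \delta^{q-1}\log\mathcal N_{\ell_q(X)}(\delta)\ge2^{-q-4}\,\frac{c\,\hbar_q(X)}\mu.\tag{10}$$

*If $X$ is infinite-dimensional, then also*

$$\liminf_{\delta\to0}\ \delta^{q-1}\log\mathcal N_X(\delta)\ge2^{-q-4}\,\frac{c\,\pi}\mu.\tag{11}$$

*Proof.* Let $Y$ be infinite-dimensional and $q$-uniformly convex with constant $c$. Suppose that $0<\lambda<\liminf_N\theta_N(Y)\log N$. For small $\delta$, put

$$N=\big\lfloor\exp\big(2^{-q-3}(c/\mu)\lambda\,\delta^{1-q}\big)\big\rfloor.$$

Then $Y$ has a skew system of length $N$ and margin $\lambda/\log N\ge2^{q+3}(\mu/c)\delta^{q-1}$. Its finitely many functionals vanish at a common unit vector. Lemma 3 gives $\mathcal N_Y(\delta)\ge N-1$. Taking $Y=\ell_q(X)$ and using Lemma 4 proves (10).

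For (11), Lemma 4 with the space $\mathbb R$ and exponent $2$ gives $\liminf_N\theta_N(\ell_2)\log N\ge\pi/2$. By Dvoretzky's theorem [20], every finite-dimensional Euclidean space embeds in $X$ with distortion arbitrarily close to one. Transfer the vectors of a skew system by such an embedding, and extend its functionals by the Hahn–Banach theorem. This shows that $\theta_N(X)\ge\theta_N(\ell_2)$. Now take $Y=X$. □

**Corollary 1.** *Let $X$ be $q$-uniformly convex with constant $c$, and let $\mu\le c/2$. The following statements are equivalent:*

(i) *$X$ is a UMD space;*

(ii) *$\log\mathcal N_{\ell_q(X)}(\delta)\asymp\delta^{1-q}$ as $\delta\to0$;*

(iii) *$\liminf_{\delta\to0}\delta^{q-1}\log\mathcal N_{\ell_q(X)}(\delta)<\infty$.*

*If they hold and $\dim X=\infty$, then also $\log\mathcal N_X(\delta)\asymp\delta^{1-q}$.*

*Proof.* Combine Theorems 1 and 2 with $\hbar_q(\ell_q(X))=\hbar_q(X)$. □

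*Remark 2.* The number $\mathcal N_X(\delta)$ is finite in every superreflexive space. Otherwise, Lemma 2(ii) would give bounded infinite sequences in an ultrapower of $Z$ and its dual, whose pairings have different iterated limits. This contradicts the reflexivity of the ultrapower.

Nevertheless, UMD cannot be replaced by uniform convexity in Theorem 1. There are superreflexive spaces that are not UMD [21], and each has an equivalent $q$-uniformly convex norm for some $q$ by Pisier's renorming theorem [12]. For such a space, the right side of (10) is infinite.

## 4. Fluctuation Bounds in Finite Dimensions

In this section, we show that $\mathcal N_X$ grows polynomially when $\dim X=d$, with an exponent that is unbounded but sublinear in $d$.

Let $A$ be a nonempty finite ordered set. A real matrix $U$ on $A\times A$ is called *ordered* if it is skew-symmetric and $U(s,t)\ge0$ for $s\le t$. It is called *$\Gamma$-factorable* if $U(s,t)=\langle b_s,a_t\rangle$ for vectors in a Hilbert space with $\|a_t\|^2,\|b_s\|^2\le\Gamma$. For probability vectors on $A$, we write

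$$U(\nu,\nu')=\sum_{s,t}U(s,t)\nu(s)\nu'(t),\qquad\operatorname{Ent}\nu=-\sum_s\nu(s)\log\nu(s).$$

**Lemma 5.** *Let $U$ be ordered and $1$-factorable. Let $\nu$ be a probability vector, $n\ge1$ an integer and $\lambda>0$. There is a random pair $(\nu_0,\nu_1)$ of probability vectors, taking finitely many values, such that*

(i) *$\mathbb E(\nu_0+\nu_1)/2=\nu$, and always $\max\operatorname{supp}\nu_0\le\min\operatorname{supp}\nu_1$;*

(ii) *$\mathbb E\,U(\nu_0,\nu_1)\le7/n$;*

(iii) *$\mathbb E(\operatorname{Ent}\nu_0+\operatorname{Ent}\nu_1)/2\ge\operatorname{Ent}\nu-n-7/(2n\lambda)$;*

(iv) *for every outcome and all mean-zero unit vectors $f\in L^2(\nu_0)$ and $g\in L^2(\nu_1)$,*

$$\sum_{s,t}f(s)U(s,t)g(t)\nu_0(s)\nu_1(t)\le\lambda.$$

*Proof.* Let $\tau:[0,1)\to A$ be a nondecreasing map carrying Lebesgue measure to $\nu$. Apply $\hbar_2=\pi$ to the step functions $a_{\tau(\cdot)}$ and $b_{\tau(\cdot)}$, extended by zero. This gives

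$$\iint_{0\le r<r'<1}\frac{U(\tau(r),\tau(r'))}{r'-r}\,dr\,dr'\le\frac\pi2.$$

For a dyadic interval $I$, let $I_0,I_1$ be its left and right halves. Let $\nu_I$ be the image under $\tau$ of normalized Lebesgue measure on $I$. The rectangles $I_0\times I_1$ are disjoint and the integrand is nonnegative. Hence

$$\sum_I|I|\,U(\nu_{I_0},\nu_{I_1})\le2\pi.$$

Choose $i$ uniformly from $\{0,\dots,n-1\}$, and then choose $I$ uniformly among the dyadic intervals of length $2^{-i}$. The pair $(\nu_{I_0},\nu_{I_1})$ satisfies (i) and (ii). Its expected average entropy is at least $\operatorname{Ent}\nu-n$, since mixing $2^{i+1}$ measures adds at most $(i+1)\log2$ to their average entropy.

Fix $I$. On pairs of probability vectors supported in $\operatorname{supp}\nu_{I_0}$ and $\operatorname{supp}\nu_{I_1}$, respectively, define

$$Q(\nu_0,\nu_1)=U(\nu_0,\nu_1)-\lambda\operatorname{Ent}\nu_0-\lambda\operatorname{Ent}\nu_1.$$

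Among finitely valued random pairs with mean $(\nu_{I_0},\nu_{I_1})$, choose one that minimizes $\mathbb EQ$. It exists because the convex hull of the graph of $Q$ is compact. Comparison with the constant pair yields

$$\mathbb E\,U(\nu_0,\nu_1)+\lambda\sum_{k=0}^1\big(\operatorname{Ent}\nu_{I_k}-\mathbb E\operatorname{Ent}\nu_k\big)\le U(\nu_{I_0},\nu_{I_1}).$$

Both terms on the left are nonnegative. Averaging over $I$ proves (i)–(iii).

To prove (iv), replace one outcome by the two equally likely pairs $\big((1\pm\epsilon f)\nu_0,(1\mp\epsilon g)\nu_1\big)$, with $\epsilon$ small. The mean is unchanged. If $\Sigma$ denotes the sum in (iv), the average value of $Q$ on this outcome changes by $\epsilon^2(\lambda-\Sigma)+O(\epsilon^4)$. Minimality forces $\Sigma\le\lambda$. □

**Lemma 6.** *There is an absolute constant $C$ with the following property. If $U$ is ordered, $\Gamma$-factorable and of rank at most $D$, where $D\ge2$, then there is $B\subset A$ such that $U|_{B\times B}$ is $(\Gamma/2)$-factorable and*

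$$|B|\ge|A|\exp(-C\sqrt D\log D).$$

*Proof.* We may assume that $\Gamma=1$, so that $|U|\le1$. Put

$$\epsilon=\frac1{200},\quad\lambda=\frac\epsilon D,\quad\theta=\frac\epsilon{\sqrt D},\quad n=\Big\lceil\frac{\sqrt D}{\epsilon^2}\Big\rceil,\quad T=\Big\lceil\log_2\frac D{\epsilon^2}\Big\rceil.$$

Let $\nu_\varnothing$ be uniform on $A$. For each binary word $w$ of length less than $T$, apply Lemma 5 to $\nu_w$ to obtain $(\nu_{w0},\nu_{w1})$. Within each generation, make these choices independently given the earlier ones. On $\{0,1\}^T\times A$, define the random probability measure $P(w,s)=2^{-T}\nu_w(s)$. Let $\bar\nu$ be its marginal on $A$.

Since $7/(2n\lambda)\le n$, Lemma 5(iii) and the concavity of entropy give

$$\mathbb E\big(\log|A|-\operatorname{Ent}\bar\nu\big)\le2nT.\tag{12}$$

For a nonempty word $v$ with sibling $v'$, put $r_v(s)=\sum_t|U(s,t)|\nu_{v'}(t)$. By Lemma 5(i) and (ii), $\mathbb E\int r_v\,d\nu_v\le7/n$. Call $(w,s)$ *good* if it has positive mass and

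$$r_{w|j}(s)\le2^{j/2}\theta\qquad(1\le j\le T),$$

where $w|j$ is the prefix of length $j$. Let $G$ be the set of good points. Given the first $j$ generations, the average of the leaf measures below a word $v$ of length $j$ has expectation $\nu_v$. Markov's inequality therefore gives

$$\mathbb E\big(1-P(G)\big)\le\sum_{j\ge1}\frac7{n\,2^{j/2}\theta}\le17\epsilon.\tag{13}$$

Next, we estimate

$$\Delta=\iint_{G\times G}U(s,t)^2\,dP(w,s)\,dP(w',t).$$

Let $v,v'$ be left and right siblings of length $j$. On $\operatorname{supp}\nu_v\times\operatorname{supp}\nu_{v'}$, consider the centered kernel

$$U^\circ(s,t)=U(s,t)-r_v(s)-r_{v'}(t)+U(\nu_v,\nu_{v'}).$$

It is obtained by composing $U$ on both sides with the projections onto mean-zero functions. So it has rank at most $D$, and its operator norm is at most $\lambda$ by Lemma 5(iv). Its squared Hilbert–Schmidt norm is thus at most $D\lambda^2$. Moreover,

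$$0\le U(s,t)\le|U^\circ(s,t)|+r_v(s)+r_{v'}(t).$$

Hence the integral of $U^2$ against $\nu_v\times\nu_{v'}$, restricted to the set where $r_v(s),r_{v'}(t)\le2^{j/2}\theta$, has expectation at most

$$3\big(D\lambda^2+14\cdot2^{j/2}\theta/n\big).$$

Given the first $j$ generations, the averages of the leaf measures below $v$ and $v'$ are independent, with means $\nu_v$ and $\nu_{v'}$. Pairs of words that first differ at position $j$ have total weight $2^{-j}$. Pairs of equal words have total weight $2^{-T}$. Therefore,

$$\mathbb E\Delta\le2^{-T}+3D\lambda^2+102\,\theta/n\le5\epsilon^2/D.\tag{14}$$

By Markov's inequality, there is an outcome in which each of the three nonnegative quantities in (12)–(14) is at most four times its stated bound. Fix such an outcome.

The kernel $U$ defines an operator on $L^2(G,P)$ of rank at most $D$. Its trace norm is at most $\sqrt{D\Delta}\le5\epsilon$. Its singular value decomposition gives Hilbert space valued functions $a,b$ on $G$ with

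$$U(s,t)=\langle b(w,s),a(w',t)\rangle,\qquad\int_G\|a\|^2dP=\int_G\|b\|^2dP\le5\epsilon.$$

The good points at which both $\|a\|^2$ and $\|b\|^2$ are at most $1/2$ have mass at least $1-68\epsilon-20\epsilon>1/2$. Let $B$ be their projection to $A$. Choosing one such point over each $s\in B$ shows that $U|_{B\times B}$ is $\frac12$-factorable.

Finally, $\bar\nu(B)\ge1/2$, so

$$\log|A|-8nT\le\operatorname{Ent}\bar\nu\le\log2+\log|A|-\tfrac12\log(|A|/|B|).$$

Thus $\log(|A|/|B|)\le16nT+2\log2\le C\sqrt D\log D$. □

**Theorem 3.** *There is an absolute constant $C_1$ such that every $d$-dimensional normed space $X$ satisfies*

$$\limsup_{\delta\to0}\frac{\log\mathcal N_X(\delta)}{\log(1/\delta)}\le C_1q\sqrt d\log2d.$$

*In particular, $\sum_n\|x_{n+1}-x_n\|^p<\infty$ for every admissible sequence and every $p>C_1q\sqrt d\log2d$.*

*Proof.* Let $A$ be a nonempty finite set of indices at which an admissible sequence jumps by at least $\delta$. Lemma 2(ii) gives an ordered matrix on $A$ of rank at most $D=2d+2$. Its entries above the diagonal are at least $\mu(\delta/2)^q$. Since all norms on $Z$ are equivalent, it is $\Gamma$-factorable with $\Gamma$ depending only on $X$.

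Let $l$ be the least nonnegative integer with $2^{-l}\Gamma<\mu(\delta/2)^q$, and apply Lemma 6 successively $l$ times. All remaining entries are smaller than $\mu(\delta/2)^q$, so only one index remains. Hence

$$\log|A|\le Cl\sqrt D\log D,\qquad l=q\log_2(1/\delta)+O(1).$$

This proves the first assertion. The second follows by grouping the jumps into dyadic size ranges. □

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. If $X$ is $d$-dimensional and $q$-uniformly convex with constant $c$, and $\mu\le c/2$, then*

$$\liminf_{\delta\to0}\frac{\log\mathcal N_X(\delta)}{\log(1/\delta)}\ge c_1d^{1/3}.$$

*Proof.* The lower limit is always at least one. To see this, take a unit vector $e$, $F=(\mu/c)J$, $\phi_n=0$ and $K_n=\{te:n\delta\le t\le1\}$ for $n\le1/\delta$. The solutions are $x_n=n\delta e$. So we may assume that $d$ is large.

We first recall the construction behind the upper bound in [14]. Identify $E=\{0,\dots,2^n-1\}$ with the binary words of length $n$. Take orthonormal vectors $e_w$ indexed by the shorter words. For $i\in E$, let $\xi_i$ be the sum of $e_w$ over the prefixes $w$ of $i$ that are followed by $0$. Define $\zeta_i$ in the same way with $1$ in place of $0$. These vectors have norm at most $\sqrt n$, and $\langle\xi_i,\zeta_j\rangle=\mathbf 1_{i<j}$.

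By the Johnson–Lindenstrauss lemma [22], any $M$ vectors in a Hilbert space can be mapped linearly into dimension $O(\epsilon^{-2}\log M)$ so that each inner product $\langle v,w\rangle$ changes by at most $\epsilon\|v\|\|w\|$. Taking $\epsilon=1/(4n)$ gives a matrix $Q$ of rank $O(n^3)$ with $|Q(i,j)-\mathbf 1_{i<j}|\le1/4$. Then $B=2(Q-Q^{\mathsf T})$ is skew-symmetric and

$$1\le B(i,j)\le3\quad(i<j),\qquad r:=\operatorname{rank}B\le C_0n^3,$$

where $C_0$ is absolute. Choose the largest $n$ with $C_0n^3+3\le d$, and write $B(i,j)=\langle\beta(i),\alpha(j)\rangle$ in $\mathbb R^r$.

We now use this matrix on arbitrarily many scales, at the cost of only two further dimensions. Put $\rho=1/32$. For $s=(s_0,\dots,s_{L-1})\in E^L$, define

$$h(s)=\sum_{l<m}\rho^{l+m}B(s_l,s_m),$$

$$a_s=\Big(\sum_l\rho^l\alpha(s_l),\,1,\,-h(s)\Big),\qquad b_s=\Big(\sum_l\rho^l\beta(s_l),\,h(s),\,1\Big).$$

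These vectors of $\mathbb R^{r+2}$ are bounded independently of $L$. Their pairing is skew-symmetric and equals

$$\begin{aligned}\langle b_s,a_t\rangle={}&\sum_l\rho^{2l}B(s_l,t_l)\\&+\sum_{l<m}\rho^{l+m}\big[B(s_l,t_m)+B(s_m,t_l)+B(s_l,s_m)-B(t_l,t_m)\big].\end{aligned}$$

If $s_l=t_l$, then $B(s_l,t_l)=0$ and every bracket with this $l$ vanishes. Suppose that $s<t$ lexicographically, and let $k$ be the first position at which they differ. Only terms with $l\ge k$ remain. Since $|B|\le3$,

$$\langle b_s,a_t\rangle\ge\rho^{2k}\Big(1-6\big((1-\rho)^{-2}-1\big)\Big)\ge\tfrac12\rho^{2k}\ge2^{-10L}.$$

Identify $X$ with $\mathbb R^d$, pad the vectors with zeros, and normalize them. We obtain skew systems of length $2^{nL}$ and margin $c'2^{-10L}$, where $c'>0$ does not depend on $L$. Since $r+2<d$, their functionals vanish at a common unit vector.

Apply Lemma 3 with the largest $L$ for which $c'2^{-10L}\ge2^{q+3}(\mu/c)\delta^{q-1}$. The lower limit in the theorem is then at least $n(q-1)/10$, and $n$ is of order $d^{1/3}$. □

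## 5. Concluding Remarks

For the uniformly monotone problems and nested approximations of Definition 1, Theorems 1 and 2 determine how far the convergence in [4] can be strengthened to a uniform fluctuation bound. Assume that $X$ is $q$-uniformly convex with constant $c\ge2\mu$. Then $\mathcal N_X$ has polynomial growth exactly when $X$ is finite-dimensional. If $X$ is infinite-dimensional and UMD, the exact order of $\log\mathcal N_X(\delta)$ is $\delta^{1-q}$. The same order in $\ell_q(X)$ characterizes the UMD property. Unlike the estimates in [7–9], these results require neither a Hilbert space nor continuity of the operator.

We have not determined the exact exponent in dimension $d$. Up to a logarithm, the gap between Theorems 3 and 4 parallels the gap between the bounds $\log^2N$ and $\log^3N$ for the approximate rank of the $N\times N$ greater-than matrix in [14].
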